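\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{^{\top}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\PP}{P_\perp}
\DeclareMathOperator{\diag}{diag}

\title{Overparameterized Asymmetric Matrix Sensing\\ Is Near-Optimally Robust to Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factorized gradient descent from a small initialization recovers a rank-$r$ matrix $Y$ even if an adversary perturbs every step and changes the measurements between steps. The existing guarantee, due to Wind, deteriorates with the condition number $\kappa$. It admits perturbations of size $\xi$ up to about $\sigma_r(Y)/\kappa^2$, and bounds their effect by $\kappa\xi$.

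We determine the correct scales. Up to logarithmic factors, a wide factorization tolerates perturbations of size $\sigma_r(Y)$, restricted isometry constants $1/\sqrt r$ and learning rate $1/\norm Y$, all at once. The perturbations cause an error $O(\xi\sqrt{\log2\kappa})$, and the factor $\sqrt{\log 2\kappa}$ is sharp. For $n\times n$ matrices and width $2r\le h\le n$, both tolerances are multiplied by $\sqrt{h/n}$, and we show that this loss is unavoidable. For mini-batch stochastic gradient descent, the dependence of the total sample size on $\kappa$ drops from $\kappa^8$ to $\kappa$.
\end{abstract}

\section{Introduction}
Overparameterized models can fit their data in many ways, yet gradient methods tend to select simple solutions. It is natural to ask how much interference this selection can withstand.

Matrix sensing is a setting where the question can be made precise. A matrix $Y\in\R^{n_1\times n_2}$ of rank $r$ is observed through a linear map $\A$. One runs gradient descent on
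\[\tfrac12\norm{\A(Y)-\A(UV\T)}^2,\qquad U\in\R^{n_1\times h},\quad V\in\R^{n_2\times h},\]
from a small initialization. Although the width $h$ may far exceed $r$, the product $UV\T$ comes close to $Y$ \cite{SSX}. Wind \cite{Wind} proved that this survives adversarial perturbations and adversarial changes of $\A$. However, his theorem pays a power of $\kappa=\norm Y/\sigma_r(Y)$ in the perturbation size, the isometry constant, the learning rate and the error. It also needs $h\gtrsim\max(n_1,n_2)$ when the initialization is random.

We work in the same adversarial model and prove the following.
\begin{itemize}
\item All four powers of $\kappa$ can be replaced by logarithms (Theorem \ref{thm:main}). The theorem covers every width. A companion result allows perturbations larger than $\sigma_r(Y)$ (Theorem \ref{thm:early}).
\item The new tolerances are optimal up to logarithms, including their dependence on the width, and the error caused by the perturbations is optimal up to a constant (Theorems \ref{thm:lower} and \ref{thm:log}). For the adversarial model, this settles two points left open in \cite{Wind}: the guarantee does not extend unchanged to narrow factorizations, and the factor $1/\sqrt r$ in the isometry constant is necessary.
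\item Mini-batch stochastic gradient descent needs $\widetilde O(\kappa r(n_1+n_2))$ samples in total (Theorem \ref{thm:sgd}).
\end{itemize}

\textbf{Notations.} $\norm\cdot$ is the Euclidean or operator norm, $\norm\cdot_F$ the Frobenius norm, and $\sigma_j(M)$ the $j$th largest singular value (zero if there is none). The symbols $\lesssim$ and $\asymp$ hide universal constants, and $\widetilde O$ also hides logarithms. We set
\[W=\begin{pmatrix}U\\V\end{pmatrix},\qquad \widehat M=\begin{pmatrix}0&M\\M\T&0\end{pmatrix},\qquad J=\begin{pmatrix}I_{n_1}&0\\0&-I_{n_2}\end{pmatrix},\qquad R=\widehat Y-\widehat{UV\T}.\]
Thus $\norm R=\norm{Y-UV\T}$. Subscripts $s,t$ denote time.

\section{Main results}
The next two definitions are from \cite{Wind}.

\begin{definition}[Perturbed gradient descent]
Given a learning rate $\eta>0$, measurement operators $\A_k$ and square matrices $\widetilde E_k$, let
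\begin{equation}\label{eq:gd}
W_{(k+1)\eta}=\bigl(I+\eta(R_{k\eta}+\widehat\Delta_k+\widetilde E_k)\bigr)W_{k\eta},\qquad
\Delta_k=(\A_k^*\A_k-I)(Y-U_{k\eta}V_{k\eta}\T).
\end{equation}
The size of the perturbations is $\xi=\sup_k\norm{\widetilde E_k}$.
\end{definition}

For $\widetilde E_k=0$, this is a gradient step on the loss defined by $\A_k$. The matrices $\widetilde E_k$ need not be symmetric. Both $\widetilde E_k$ and $\A_k$ may depend on the iterates.

\begin{example}
Noisy measurements $\A_k(Y)+e_k$ correspond to $\widetilde E_k=\widehat{\A_k^*e_k}$.
\end{example}

\begin{definition}[Scale and misalignment]
Let $Y=U_Y\Sigma V_Y\T$ be a compact singular value decomposition, and let $P_A=2^{-1/2}(U_Y\T\ \ V_Y\T)$. The initialization has scale $\epsilon=\norm{W_0}$ and misalignment $\alpha=\epsilon/\sigma_r(P_AW_0)\ge1$.
\end{definition}

\begin{remark}\label{rem:gauss}
With probability at least $1-2e^{-u^2/2}$, the singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ lie within $\sqrt b+u$ of $\sqrt a$ \cite{DS}. If $W_0$ has i.i.d.\ centered Gaussian entries, so does $P_AW_0$. For $h\ge2r$, it follows that $\alpha\asymp1+\sqrt{(n_1+n_2)/h}$ with probability $1-O(e^{-\Omega(h)})$.
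\end{remark}

We always assume $\alpha<\infty$ and $\epsilon^2<\norm Y$. For a number $\sigma\in(0,\norm Y]$, usually $\sigma=\sigma_r(Y)$, put
\begin{equation}\label{eq:par}
\kappa=\frac{\norm Y}\sigma,\qquad L=\log\frac{\norm Y}{\epsilon^2},\qquad \ell=\log(\alpha\kappa L),\qquad \Lambda=\alpha L^2\ell^6 .
\end{equation}
When $\alpha$ is bounded, as in the main theorem of \cite{Wind}, $\Lambda$ consists of logarithms only.

\subsection{Robust matrix sensing with RIP measurements}
\begin{definition}[RIP]
An operator $\A$ has the restricted isometry property with rank $r$ and constant $\rho$ if $\bigl|\norm{\A(M)}^2-\norm M_F^2\bigr|\le\rho\norm M_F^2$ for all $M$ of rank at most $r$.
\end{definition}

\begin{theorem}\label{thm:main}
There is a universal $c>0$ with the following property. Let $Y$ have rank $r\ge1$, and set $\sigma=\sigma_r(Y)$ and $\gamma=\min(n_1,n_2)/r$. Let $W$ follow \eqref{eq:gd}, where each $\A_k$ has RIP with rank $r+1$ and constant $\rho$. Suppose
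\begin{equation}\label{eq:hyp}
\rho\le\frac c{\Lambda\sqrt r},\qquad \eta\le\frac c{\Lambda\norm Y},\qquad \xi\le\frac{c\sigma}\Lambda,\qquad \epsilon^2\le\frac{c\sigma}{\gamma+\Lambda^3}.
\end{equation}
Then after $K=\lceil10^4L/(\eta\sigma)\rceil$ steps,
\begin{equation}\label{eq:concl}
\norm{Y-U_{K\eta}V_{K\eta}\T}\lesssim\gamma\epsilon^2+\xi\sqrt{\log2\kappa}.
\end{equation}
\end{theorem}

\textbf{Comparison with \cite{Wind}:} Table \ref{tab} lists the gains for bounded $\alpha$. The number of steps falls from $\widetilde O(\kappa^4)$ to $\widetilde O(\kappa)$. The condition $\epsilon^2\lesssim\sigma/(\gamma^2+\kappa)^2$ of \cite{Wind} is relaxed to $\epsilon^2\lesssim\sigma/\gamma$, up to logarithms. Under the former condition, our term $\gamma\epsilon^2$ is smaller than the corresponding term $\sigma(\epsilon^2/\sigma)^{2/3}$ there. We do use more logarithms, so for $\kappa^2\lesssim\Lambda$ the hypotheses of \cite{Wind} can be weaker by logarithmic factors. We do not know the best powers of $L$ and $\ell$.

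\textbf{Learning rate:} With perfect measurements, the Hessian at a global minimizer has norm $\norm U^2+\norm V^2\ge2\norm Y$. Every minimizer is therefore unstable when $\eta>1/\norm Y$. For bounded $\alpha$, our learning rate is within logarithms of this limit.

\textbf{Larger perturbations:} If $\xi$ is too large for the weakest components of $Y$ to be resolved, one can stop earlier.

\begin{theorem}\label{thm:early}
In the setting of Theorem \ref{thm:main}, let $\sigma\in(0,\norm Y]$ be arbitrary and assume \eqref{eq:hyp}. Then
\[\norm{Y-U_{k\eta}V_{k\eta}\T}\le\frac{50L}{k\eta}\qquad(1\le k\le K).\]
In particular, the error at step $K$ is at most $\sigma/200$.
\end{theorem}

Choosing $\sigma\asymp\Lambda\xi$ gives error $\widetilde O(\alpha\xi)$, with no assumption on $\sigma_r(Y)$.

\subsection{Robust matrix sensing with mini-batch stochastic gradient descent}
\begin{theorem}\label{thm:sgd}
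In Theorem \ref{thm:main}, replace RIP by the following assumption. At step $k$, $[\A_k(M)]_i=m^{-1/2}\langle A_{k,i},M\rangle$ for $i\le m$, where the $A_{k,i}$ are standard Gaussian matrices, independent of each other and of the past. If $p\in(0,1)$ and
\[m\ge C\Lambda^2r\bigl(n_1+n_2+\log(K/p)\bigr)\]
for a universal $C$, then \eqref{eq:concl} holds with probability at least $1-p$.
\end{theorem}

\textbf{Sample complexity:} For bounded $\alpha$, this uses $mK=\widetilde O(\kappa r(n_1+n_2))$ samples, against $\widetilde O(\kappa^8r(n_1+n_2))$ in \cite{Wind}.

\subsection{Matching lower bounds}
\begin{theorem}\label{thm:lower}
There are universal $c_0,C>0$ with the following property. Let $n_1=n_2=n$, $Y=\diag(I_r,0)$, $2r\le h\le c_0n$ and $\eta\le1$. Let $W_0$ have i.i.d.\ $\mathcal N(0,\varsigma^2)$ entries with $0<\varsigma\le c_0/\sqrt n$. With probability $1-O(e^{-\Omega(h)})$, each of the following adversaries can keep $\norm{Y-U_{k\eta}V_{k\eta}\T}\ge1/2$ for all $k$:
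\begin{enumerate}
\item one that uses perfect measurements and perturbations of size $\xi\le C\sqrt{h/n}$;
\item one that uses no perturbations and operators having RIP of every rank with $\rho\le C\sqrt{h/(nr)}$.
\end{enumerate}
\end{theorem}

Here $\alpha\asymp\sqrt{n/h}$, so failure occurs at $\xi\asymp\sigma_r(Y)/\alpha$ and at $\rho\asymp1/(\alpha\sqrt r)$. These match \eqref{eq:hyp} up to logarithms. The case $h\asymp n$ shows that $1/\sqrt r$ is needed at bounded misalignment. To obtain examples with any condition number, take the direct sum with a scalar problem that has target $\kappa$ and initialization $u=v=\epsilon/\sqrt2$. This leaves $\alpha$ unchanged. The adversaries use the initialization, so we claim no lower bound for a fixed operator drawn independently of it.

\begin{theorem}\label{thm:log}
For each $r\ge2$ there is a rank-$r$ matrix $Y$ with $\kappa=2^{r-1}$ such that the following holds for all sufficiently small $\epsilon$. Some run with $\alpha=\gamma=1$, $\rho=0$ and $\xi=\epsilon$ satisfies \eqref{eq:hyp} and has
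\[\norm{Y-U_{K\eta}V_{K\eta}\T}\ge\tfrac15\,\xi\sqrt{\log_22\kappa}.\]
\end{theorem}

Both lower bounds are proved in Appendix \ref{app:lower}.

\section{Related work}
\begin{table}[h]
\centering
\begin{tabular}{|l|cccc|}\hline
&RIP constant&Learning rate&Tolerated $\xi$&Error from $\xi$\\\hline
Soltanolkotabi et al.\ \cite{SSX}&$1/(\kappa^3\sqrt r)$&$1/(\kappa^5\norm Y)$&$0$&--\\
Wind \cite{Wind}&$1/(\kappa^2\sqrt r)$&$1/(\kappa^3\norm Y)$&$\sigma_r(Y)/\kappa^2$&$\kappa\xi$\\
This work&$1/\sqrt r$&$1/\norm Y$&$\sigma_r(Y)$&$\xi\sqrt{\log2\kappa}$\\\hline
\end{tabular}
\caption{Asymmetric sensing from a small, wide initialization. Logarithms are omitted except in the last column.}\label{tab}
\end{table}

Recovery from a small initialization was first proved for symmetric positive semidefinite (PSD) targets \cite{LMZ,SS}. Ding et al.\ \cite{Ding} added fixed measurement noise, with an error proportional to $\kappa$ times its size. Asymmetric targets are treated in \cite{DHL,YD,JCD} for perfect measurements and in \cite{SSX,Wind,XDD} for RIP measurements. A recent local analysis of noisy asymmetric sensing with a balancing penalty \cite{CZZ} also has a factor $\kappa$ in its error. To our knowledge, \cite{Wind} gives the strongest earlier guarantee for perturbations and operators that vary adversarially in time.

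Another line of work uses one fixed Gaussian operator, a spectral initialization and $h=r$. There, $O((n_1+n_2)r\kappa^2)$ measurements suffice for gradient descent on PSD targets \cite{SZ} and for scaled gradient descent in general \cite{LH}. For bounded $\alpha$, Theorem \ref{thm:main} and the Gaussian RIP bound of \cite{CP} give $\widetilde O((n_1+n_2)r^2)$, which is better in $\kappa$ and worse in $r$.

Our proof borrows several ideas. The reduction to a perturbed flow and the form of the measurement error bounds are from \cite{Wind}. Conservation of the imbalance $U\T U-V\T V$ under gradient flow is from \cite{DHL}, and direction-dependent bounds on it appear in \cite{SSX}. The use of the row space of $P_AW$ follows \cite{SS}. The Riccati structure of symmetric factorization is well known; see \cite{YD}. We also use the duality between Riccati equations and quadratic control \cite{KB}, and the Lyapunov--Perron and cone arguments from the theory of dichotomies \cite{Coppel}. The new steps are a relative bound on the imbalance, the reduction of the unbalanced flow to a Riccati equation, and the resulting one-sided bound on the residual.

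\section{Perturbed gradient flow}
Following \cite{Wind}, we study continuous solutions of
\begin{equation}\label{eq:flow}
\dot W_t=(R_t+E_t)W_t,\qquad 0\le t\le T,
\end{equation}
with $E$ bounded and piecewise continuous. Given $\gamma\ge1$, call $W$ \emph{regular} if $\norm W^2\le3\norm Y$ and $\gamma\sigma_{r+1}^2(W)\le\norm Y$.

\begin{assumption}\label{as}
For each $t$ there is $t'\ge0$ in $[t-1/\norm Y,t]$ such that, if $W_{t'}$ is regular, then
\[\norm{E_t}\le\beta\bigl(\norm{R_{t'}}+\gamma\sigma_{r+1}^2(W_{t'})\bigr)+\xi.\]
\end{assumption}

\begin{theorem}\label{thm:flow}
There is a universal $c>0$ with the following property. Let $\sigma\in(0,\norm Y]$, use the notation \eqref{eq:par}, and let $10^4L/\sigma\le T\le2\cdot10^4L/\sigma$. Suppose that \eqref{eq:flow} satisfies Assumption \ref{as} with
\[\beta\le c/\Lambda,\qquad\xi\le c\sigma/\Lambda,\qquad\epsilon^2\le c\sigma/(\gamma+\Lambda^3).\]
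Then for all $0<t\le T$, the matrix $W_t$ is regular, $\sigma_{r+1}^2(W_t)\le2\epsilon^2$ and $\norm{R_t}\le50L/t$. If $\sigma\le\sigma_r(Y)$, then also
\[\norm{R_T}\lesssim\gamma\epsilon^2+\xi\sqrt{\log2\kappa}.\]
\end{theorem}

\section{Proofs of Theorems \ref{thm:main}, \ref{thm:early} and \ref{thm:sgd}}
By rescaling $W$, time and the perturbations, we may assume $\norm Y=1$.

\begin{lemma}\label{lem:red}
Suppose $\eta\le1/18$, $\beta_0\le1/10$, $\xi\le1/10$, and
\begin{equation}\label{eq:delta}
\norm{\Delta_k}\le\beta_0\bigl(\norm{R_{k\eta}}+\gamma\sigma_{r+1}^2(W_{k\eta})\bigr)\qquad(k<K).
\end{equation}
Let $k_*$ be the first index below $K$ at which the iterate is not regular, or $K$ if there is none. Then some solution of \eqref{eq:flow} on $[0,K\eta]$ passes through the iterates with $k\le k_*$ and satisfies Assumption \ref{as}, with $\beta=18\eta+2\beta_0$ and with $2\xi$ in place of $\xi$.
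\end{lemma}
\begin{proof}
For $k<k_*$, the matrix $G=R_{k\eta}+\widehat\Delta_k+\widetilde E_k$ has norm at most $5$. For $t=k\eta+s$ with $0\le s\le\eta$, put $W_t=(I+sG)W_{k\eta}$. This solves \eqref{eq:flow} with $E_t=G(I+sG)^{-1}-R_t$. We have
\[\norm{G(I+sG)^{-1}-G}\le10\eta\norm G,\qquad\norm{R_t-R_{k\eta}}\le\norm{W_tW_t\T-W_{k\eta}W_{k\eta}\T}\le8\eta\norm G.\]
Hence $\norm{E_t}\le18\eta\norm{R_{k\eta}}+2\norm{\Delta_k}+2\xi$, and we take $t'=k\eta$. After time $k_*\eta$, continue with $E=0$. This solution exists for all time, because $\norm R_F$ does not increase along it.
\end{proof}

It now suffices to prove \eqref{eq:delta} with $\beta_0\Lambda$ below a small constant. Theorem \ref{thm:flow} then applies with $T=K\eta$. Its regularity statement forces $k_*=K$, so its bounds hold for the iterates.

Let $Q$ project onto the top $r$ right singular vectors of $W$. Writing $UV\T=UQV\T+U(I-Q)V\T$ shows that $M=Y-UV\T$ satisfies
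\begin{equation}\label{eq:tail}
\sigma_{2r+1}(M)\le\sigma_{r+1}(UV\T)\le\sigma_{r+1}^2(W).
\end{equation}

\emph{RIP measurements.} Let $M'$ have rank at most $r$ and $\norm{M'}_F=1$. Applying RIP to $M'\pm uv\T$ for unit vectors $u,v$ and subtracting gives $\norm{(\A_k^*\A_k-I)M'}\le\rho$. Split the singular value decomposition of $M$ into consecutive blocks of $r$ terms. The first two blocks have Frobenius norm at most $\sqrt r\norm R$. There are at most $\gamma$ others, and by \eqref{eq:tail} each has Frobenius norm at most $\sqrt r\sigma_{r+1}^2(W)$. So \eqref{eq:delta} holds with $\beta_0=2\rho\sqrt r$. This proves Theorems \ref{thm:main} and \ref{thm:early}.

\emph{Mini-batches.} Condition on the past. We may assume $M\ne0$. Put $M'=M/\norm M_F$ and $g_i=\langle A_{k,i},M'\rangle$. Then $\Delta_k/\norm M_F$ is distributed as
\[\Bigl(\frac{\norm g^2}m-1\Bigr)M'+\frac{\norm g}m\bigl(A-\langle A,M'\rangle M'\bigr),\]
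where $A$ is standard Gaussian and independent of $g$. By the bound in Remark \ref{rem:gauss}, its norm is $\lesssim\sqrt{(n_1+n_2+\log(K/p))/m}$ with probability at least $1-p/K$. By \eqref{eq:tail}, $\norm M_F\le\sqrt{2r}(\norm R+\gamma\sigma_{r+1}^2(W))$. A union bound over $k<K$ gives \eqref{eq:delta} and proves Theorem \ref{thm:sgd}.

\section{Proof overview for Theorem \ref{thm:flow}}
The full proof is in Appendix \ref{app:main}.

\subsection{Setup}
Early on, $\norm{E_t}$ may be much larger than $\sigma_r(Y)$, so we cannot compare it with a spectral gap. We use its integral instead. As long as $\norm{R_t}\lesssim\min(\norm Y,L/t)$, the integral of $\norm{E_t}$ is small. The imbalance $W\T JW$ may also exceed $\sigma_r(Y)$, so we compare it with the matrix $W\T W$.

\subsection{Warm-up phase}
We assume these two bounds and then improve them. Relative balance makes a smoothed positive part $S$ of $\widehat{UV\T}$ obey a perturbed Riccati equation (Proposition \ref{prop:ric}). A control argument shows that $S$ barely overshoots the positive part of $\widehat Y$ (Proposition \ref{prop:over}). Consequently $W\T W$ is increasing up to a constant factor and an error $O(\epsilon^2)$ (Proposition \ref{prop:mono}). This restores relative balance and protects the weak signal directions. Finally, singular values above $L/t$ have been learned by time $t$ (Proposition \ref{prop:grow}), which restores the bound on $\norm{R_t}$.

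\subsection{Local convergence phase}
A component with singular value $y$ forgets a perturbation after time about $1/y$. The $\log\kappa$ dyadic scales can thus be disturbed at different times. Proposition \ref{prop:smooth} shows that together they amplify the perturbation by only $\sqrt{\log2\kappa}$. The remaining error contracts on each interval of length $O(1/\sigma)$.

\begin{thebibliography}{99}\small
\bibitem{CP} E. Cand\`es, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inform. Theory}, 2011.
\bibitem{CZZ} Y. Chen, J. Zhang, L. Zhang. Convergence rates of factorized gradient descent for overparameterized asymmetric matrix sensing with balancing regularization. arXiv:2610.19477.
\bibitem{Coppel} W. A. Coppel. \emph{Dichotomies in Stability Theory}. Springer, 1978.
\bibitem{DS} K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces I}, 2001.
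\bibitem{Ding} L. Ding, Z. Qin, L. Jiang, J. Zhou, Z. Zhu. A validation approach to over-parameterized matrix and image recovery. arXiv:2209.10675.
\bibitem{DHL} S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. arXiv:1806.00900.
\bibitem{JCD} L. Jiang, Y. Chen, L. Ding. Algorithmic regularization in model-free overparametrized asymmetric matrix factorization. arXiv:2203.02839.
\bibitem{KB} R. Kalman, R. Bucy. New results in linear filtering and prediction theory. \emph{J. Basic Eng.}, 1961.
\bibitem{LMZ} Y. Li, T. Ma, H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. arXiv:1712.09203.
\bibitem{LH} Z. Li, M. Huang. Scaled gradient descent for ill-conditioned low-rank matrix recovery with optimal sampling complexity. arXiv:2604.00060.
\bibitem{SSX} M. Soltanolkotabi, D. St\"oger, C. Xie. Implicit balancing and regularization: generalization and convergence guarantees for overparameterized asymmetric matrix sensing. arXiv:2303.14244.
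\bibitem{SS} D. St\"oger, M. Soltanolkotabi. Small random initialization is akin to spectral learning. \emph{NeurIPS}, 2021.
\bibitem{SZ} D. St\"oger, Y. Zhu. Non-convex matrix sensing: breaking the quadratic rank barrier in the sample complexity. arXiv:2408.13276.
\bibitem{Wind} J. S. Wind. Implicit regularization makes overparameterized asymmetric matrix sensing robust to perturbations. arXiv:2309.01796.
\bibitem{XDD} N. Xiong, L. Ding, S. Du. How over-parameterization slows down gradient descent in matrix sensing. arXiv:2310.01769.
\bibitem{YD} T. Ye, S. Du. Global convergence of gradient descent for asymmetric low-rank matrix factorization. arXiv:2106.14289.
\end{thebibliography}

\appendix
\section{Additional notations}
In Appendix \ref{app:main}, hidden constants do not depend on $c$. We write $o(1)$ for a quantity bounded by a function of $c$ alone that tends to zero with $c$. Since $L\ge\log(1/c)$, we have $1/L=o(1)$. We take $c$ small whenever needed. A matrix is $O(x)$ if its norm is $\lesssim x$. Scalars in matrix expressions are multiples of $I$, and $\preceq$ is the PSD order. Identities involving derivatives hold almost everywhere.

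\section{Proof of Theorem \ref{thm:flow}}\label{app:main}
Normalize $\norm Y=1$, so that $\epsilon^2=e^{-L}$. Define
\[\lambda_t=\frac L{L+t},\qquad\delta=\frac{\sqrt c}{\alpha L\ell^5},\qquad\tau=\frac\sigma{\Lambda^2}.\]
The hypotheses give, for $t\le T$,
\begin{equation}\label{eq:facts}
\begin{gathered}
\lambda_t\gtrsim\sigma,\qquad\int_0^T\lambda_t\,dt\lesssim L\ell,\qquad\log T+\log(1/\tau)\lesssim\ell,\\
\epsilon^2=o(\delta\tau),\qquad\tau L\ell^2=\frac{o(1)}{\alpha^2\ell(L+T)}.
\end{gathered}
\end{equation}
In particular, $\tau=o(\lambda_t/L)$.

\subsection{Setup}
Let $P=P_A\T P_A$ be the projection onto the positive eigenspace of $\widehat Y$. Put $\PP=I-P$ and $Y_+=P\widehat Y$. Then $\widehat Y=Y_+-JY_+J$, and $J$ maps the range of $P$ into that of $\PP$. For a vector $w$, write $w_A=Pw$ and $w_\perp=\PP w$. Define
\[Z=WW\T,\quad X=\widehat{UV\T},\quad\Pi=\diag(UU\T,VV\T),\quad D=(X^2+\tau^2)^{1/2},\quad S=\tfrac12(D+X).\]
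We have $JXJ=-X$, $JRJ=-R$, $JDJ=D$ and $S\succeq0$. Moreover,
\[Z=\Pi+X,\qquad JZJ=\Pi-X,\qquad X=S-JSJ,\qquad D=S+JSJ.\]
With $\mathcal E_\pm=\frac12(EZ\pm JEZJ)$, equation \eqref{eq:flow} gives
\begin{equation}\label{eq:dyn}
\dot X=R\Pi+\Pi R+\mathcal E_-+\mathcal E_-\T,\qquad\dot\Pi=RX+XR+\mathcal E_++\mathcal E_+\T.
\end{equation}

\begin{lemma}\label{lem:syl}
Let $H_1,H_2$ be symmetric with spectra in $[\tau,4]$. The unique solution $M$ of $H_1M+MH_2=F$ satisfies $\norm{H_1M}+\norm{MH_2}\lesssim\ell\norm F$. Equivalently, the solution with right-hand side $H_1F$ or $FH_2$ has norm $\lesssim\ell\norm F$.
\end{lemma}
\begin{proof}
We have $M=\int_0^\infty e^{-uH_1}Fe^{-uH_2}du$. The norm of $H_ie^{-uH_i}$ is at most $\min(4,1/u)$, and at most $\tau e^{-u\tau}$ when $u\ge1/\tau$. Its integral is therefore $\lesssim\ell$.
\end{proof}

\subsection{Proofs for the warm-up phase}
Let $t_*\le T$ be maximal such that the following hold on $[0,t_*]$:
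\begin{equation}\label{eq:boot}
\norm{R_t}\le50\lambda_t,\qquad\pm W_t\T JW_t\preceq\delta(W_t\T W_t+\tau),\qquad\norm{W_t}^2\le3,\qquad\sigma_{r+1}^2(W_t)\le3\epsilon^2.
\end{equation}
All four hold strictly at $t=0$. We will show that they hold strictly on $[0,t_*]$, which gives $t_*=T$ by continuity. In this subsection, all times lie in $[0,t_*]$. There $W_t$ is regular, so Assumption \ref{as} and \eqref{eq:facts} give
\begin{equation}\label{eq:E}
\norm{E_t}\lesssim\frac c\Lambda\lambda_t,\qquad\int_0^{t_*}\norm{E_t}\,dt=o(\delta).
\end{equation}

\begin{lemma}\label{lem:comp}
We have $\Pi=(I+\Gamma)D+O(\tau)$ for some $\Gamma$ with $\norm\Gamma\lesssim\delta\ell$. Moreover, $Z\preceq4D$ and $D\preceq2(\Pi+\tau)$, and every vector $p$ satisfies
\[\norm{Xp}+\norm{Zp}+\norm{JZJp}\lesssim\norm{Dp}\lesssim\norm{\Pi p}+\tau\norm p.\]
In particular, $\norm{\mathcal E_\pm p}\lesssim\norm E\norm{Dp}$.
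\end{lemma}
\begin{proof}
Let $B=W\T JW=U\T U-V\T V$. From $W\T W=2U\T U-B$ and \eqref{eq:boot}, we get $W\T W+\tau\preceq3(U\T U+\tau)$. The same holds with $V$. Put $\widetilde\Pi=(\Pi^2+\tau^2)^{1/2}$, so that $\Pi\preceq\widetilde\Pi\preceq\Pi+\tau$. Since
\[\widetilde\Pi^2-D^2=\Pi^2-X^2=\diag(UBU\T,-VBV\T),\]
we obtain $\pm(\widetilde\Pi^2-D^2)\preceq3\delta(\Pi^2+\tau\Pi)\preceq5\delta\widetilde\Pi^2$.

Thus $\norm{\widetilde\Pi p}$ and $\norm{Dp}$ agree within a factor $2$. By operator monotonicity of the square root, $\widetilde\Pi\preceq2D$ and $D\preceq2\widetilde\Pi$. Together with $\norm{Xp}\le\norm{Dp}$ and $Z\preceq2\Pi$, this proves the stated inequalities.

Finally, write $\widetilde\Pi^2-D^2=\widetilde\Pi F\widetilde\Pi$ with $\norm F\le5\delta$. The matrix $\Gamma=(\widetilde\Pi-D)D^{-1}$ solves $\widetilde\Pi\Gamma+\Gamma D=\widetilde\Pi(F\widetilde\Pi D^{-1})$, where $\norm{\widetilde\Pi D^{-1}}\le2$. Apply Lemma \ref{lem:syl}.
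\end{proof}

\begin{proposition}[Riccati equation]\label{prop:ric}
There is a piecewise continuous symmetric $\bar E$ such that
\[\dot S=(\widehat Y+\bar E)S+S(\widehat Y+\bar E)-2S^2+O(\ell\tau\lambda_t),\qquad\norm{\bar E_t}\lesssim\frac{\sqrt c}{\alpha\ell^3(L+t)}.\]
\end{proposition}
\begin{proof}
Put $E'=R\Gamma+\mathcal E_-D^{-1}$. Lemma \ref{lem:comp} and \eqref{eq:E} give $\norm{E'}\lesssim\delta\ell\lambda_t$, and \eqref{eq:dyn} becomes
\[\dot X=RD+DR+E'D+D(E')\T+O(\tau\lambda_t).\]
Let $G$ solve $GD+DG=\dot X$, and let $\bar E$ solve $\bar ED+D\bar E=E'D+D(E')\T$. Both are symmetric. By Lemma \ref{lem:syl}, $\norm{\bar E}\lesssim\delta\ell^2\lambda_t$, which is the stated bound. The same lemma shows that $G_0=G-R-\bar E$ satisfies
\[\norm{G_0S}\le\norm{G_0D}\lesssim\ell\tau\lambda_t.\]

Differentiating $D^2=X^2+\tau^2$ gives $D\dot D+\dot DD=X\dot X+\dot XX$. As $X$ and $D$ commute, the unique solution is $\dot D=GX+XG$. Hence $\dot S=GS+SG$. Substitute $G=\widehat Y-X+\bar E+G_0$ and use $XS=SX=S^2-\tau^2/4$.
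\end{proof}

\begin{proposition}[Small overshoot]\label{prop:over}
There is $\theta=o(1)$ such that, with $d_t=\theta/(\ell(L+t))$,
\[S_t\preceq Y_++d_t(P+\alpha^{-2}\PP).\]
In particular, $\int_0^Td_t\,dt=o(1)$ and $d_t=o(\lambda_t/L)$.
\end{proposition}
\begin{proof}
We have $\norm{S_0}\le2\tau$, which covers $t=0$. Fix $t>0$ and a unit vector $p$. Consider any path $p_s$ on $[0,t]$ with $p_t=p$ and $\norm{p_s}\le2$, and put $a_s=\dot p_s+(\widehat Y+\bar E_s)p_s$. Proposition \ref{prop:ric} gives
\[\frac d{ds}p_s\T S_sp_s=2a_s\T S_sp_s-2\norm{S_sp_s}^2+O(\ell\tau\lambda_s)\le\tfrac12\norm{a_s}^2+O(\ell\tau\lambda_s).\]
Therefore
\begin{equation}\label{eq:cost}
p\T S_tp\le\frac12\int_0^t\norm{a_s}^2ds+O(\tau L\ell^2).
\end{equation}

We choose the path as the solution of
\begin{gather*}
p_s=e^{-(t-s)|\widehat Y|}p+\int_s^te^{-(u-s)|\widehat Y|}\PP f_u\,du-\Bigl(1-\frac st\Bigr)z_s,\\
\text{where}\quad f_s=\bar E_sp_s,\qquad z_s=\int_0^se^{-(s-u)Y_+}Pf_u\,du,\qquad|\widehat Y|=(\widehat Y^2)^{1/2}.
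\end{gather*}
The right side is an affine map on continuous paths. Its Lipschitz constant in the supremum norm is at most $\int_0^t\norm{\bar E_s}ds=o(1)$. It therefore has a fixed point with $\norm{p_s}\le2$, and clearly $p_t=p$.

Applying $\frac d{ds}+\widehat Y$ to the three terms gives, respectively,
\[2Y_+e^{-(t-s)Y_+}p,\qquad-\PP f_s,\qquad\frac{z_s}t-\Bigl(1-\frac st\Bigr)Pf_s.\]
Adding $f_s$, we obtain
\[a_s=2Y_+e^{-(t-s)Y_+}p+b_s,\qquad b_s=\frac{sPf_s+z_s}t.\]
Since $s/(L+s)\le\log(1+s/L)$, the bound on $\bar E$ yields
\[\norm{b_s}\lesssim\frac{\sqrt c}{\alpha\ell^3}\cdot\frac{\log(1+t/L)}t\lesssim\frac{\sqrt c}{\alpha\ell^2(L+t)}.\]
For the first term of $a_s$,
\[\frac12\int_0^t\norm{2Y_+e^{-uY_+}p}^2du\le p\T Y_+p,\qquad\int_0^t\norm{Y_+e^{-uY_+}p}\,du\le\norm{p_A}\int_0^T\min(1,1/u)\,du\lesssim\ell\norm{p_A}.\]
Expanding the square in \eqref{eq:cost} and using \eqref{eq:facts},
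\[p\T S_tp\le p\T Y_+p+\frac{o(1)}{\ell(L+t)}\Bigl(\frac{\norm{p_A}}\alpha+\frac1{\alpha^2}\Bigr).\]
The last bracket is at most $2(\norm{p_A}^2+\alpha^{-2}\norm{p_\perp}^2)$.
\end{proof}

Define $N=Y_++d(P+\alpha^{-2}\PP)-S$ and $N'=JNJ$. Both are PSD, and
\begin{equation}\label{eq:N}
R=N-N'-d(1-\alpha^{-2})(P-JPJ),\qquad\PP N\PP\preceq\frac d{\alpha^2},\qquad PN'P\preceq\frac d{\alpha^2}.
\end{equation}
It follows that $\norm{PNP}\le\norm R+2d$, so $\norm{N'}=\norm N\lesssim\lambda_t$. The Cauchy--Schwarz inequality for the forms $N$ and $N'$ then gives
\begin{equation}\label{eq:off}
\norm{PR\PP}\lesssim\sqrt{\lambda_td_t}/\alpha.
\end{equation}

\begin{proposition}[Near monotonicity]\label{prop:mono}
Let $A=P_AW$ and $A^\dagger=A\T(AA\T)^{-1}$. For $s\le t$,
\[W_s\T W_s\preceq3A_t\T A_t+2\epsilon^2,\qquad\sigma_r(A_t)\ge\frac\epsilon{2\alpha},\qquad\norm{W_tA_t^\dagger}\le4\alpha.\]
\end{proposition}
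\begin{proof}
Fix a unit vector $x\in\R^h$. Then $w=W_sx$ solves $\dot w=(R+E)w$. For $1\le\mu\le4\alpha$, define
\[q_\mu=\mu^2\norm{w_A}^2-\norm{w_\perp}^2,\qquad n_\mu=\mu^2\norm{w_A}^2+\norm{w_\perp}^2,\qquad v=\mu^2w_A-w_\perp.\]
Then $\dot q_\mu=2v\T(R+E)w$. Completing squares in the forms $N,N'$ and using $1+\mu^2\le2\mu^2$ gives
\begin{align*}
v\T Nw&=\mu^2w\T Nw-(1+\mu^2)w_\perp\T Nw\ge-\mu^2w_\perp\T Nw_\perp,\\
-v\T N'w&=w\T N'w-(1+\mu^2)w_A\T N'w\ge-\mu^4w_A\T N'w_A.
\end{align*}
By \eqref{eq:N}, the sum of these is at least $-16dn_\mu$. The remaining term of $R$ in \eqref{eq:N} commutes with $P$, so it contributes at least $-dn_\mu$. Also, $|v\T Ew|\le\mu\norm En_\mu$. Hence
\begin{equation}\label{eq:cone}
\dot q_\mu\ge-(34d_s+8\alpha\norm{E_s})\,n_\mu,\qquad\int_0^t(34d_s+8\alpha\norm{E_s})\,ds=o(1).
\end{equation}

Let $\mu\in\{1,2\alpha\}$ and $M=\sup_{s\le t}n_\mu(s)$. Apply \eqref{eq:cone} to $q_{2\mu}$ on $[s,t]$ and to $q_\mu$ on $[0,s]$. Since $n_{2\mu}\le4n_\mu$,
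\[n_\mu(s)=\tfrac23q_{2\mu}(s)-\tfrac53q_\mu(s)\le\tfrac23q_{2\mu}(t)-\tfrac53q_\mu(0)+o(M)\le\tfrac83\mu^2\norm{A_tx}^2+\tfrac53\epsilon^2+o(M).\]
Thus $M\le3\mu^2\norm{A_tx}^2+2\epsilon^2$. The case $\mu=1$ is the first claim.

Next, take $\mu=2\alpha$ and $x$ in the row space of $A_0$. Then $q_\mu(0)\ge3\epsilon^2$, so
\[4\alpha^2\norm{A_tx}^2\ge q_\mu(t)\ge3\epsilon^2-o(1)\bigl(\alpha^2\norm{A_tx}^2+\epsilon^2\bigr).\]
This gives $\norm{A_tx}\ge\epsilon/(2\alpha)$ on the unit sphere of an $r$-dimensional space, which is the second claim. Finally, for $x$ in the row space of $A_t$, the first two claims give $\norm{W_tx}^2\le(3+8\alpha^2)\norm{A_tx}^2$. This proves the third.
\end{proof}

\begin{proposition}[Growth]\label{prop:grow}
For $t>0$, we have $A_tA_t\T\succeq\Sigma-8L/t$.
\end{proposition}
\begin{proof}
Put $H=AA\T$. Since $WA\T=WA^\dagger H$ and $PWA^\dagger=P_A\T$, we have $\dot H=MH+HM\T$ with
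\[M=\Sigma-\tfrac12H+\tfrac12P_AJZJP_A\T+P_AR\PP WA^\dagger+P_AEWA^\dagger.\]
Lemma \ref{lem:comp} gives $JZJ=2JSJ+\Gamma D+O(\tau)$, and Proposition \ref{prop:over} gives $\norm{P_AJSJP_A\T}\le d$. For a unit vector $p\in\R^r$, we also have $\norm{DP_A\T p}\le\norm{\Sigma p}+\norm R+\tau$. The first three terms of $M$ are symmetric. Using \eqref{eq:off} and Proposition \ref{prop:mono} for the last two, we get $M\T p=\Sigma p-\frac12Hp+e$, where
\begin{equation}\label{eq:e}
\norm e\lesssim\delta\ell(\norm{\Sigma p}+\lambda)+\tau+d+\sqrt{\lambda d}+\alpha\norm E\le\frac{o(1)}{\sqrt L}(\norm{\Sigma p}+\lambda).
\end{equation}

Set $y=4L/t$. For $s\in[t/2,t]$, we have $\lambda_s\le y$. Let $g_s=e^{-y(t-s)}$, and let $m_s$ be the largest eigenvalue of $\Sigma-H_s/g_s$. Since $g_{t/2}=\epsilon^4\le\epsilon^2/(4\alpha^2)$, Proposition \ref{prop:mono} gives $m_{t/2}\le0$.

The function $m_s$ is Lipschitz. Almost everywhere, its derivative equals that of the quadratic form at a fixed unit top eigenvector $p$. Suppose $y\le m_s\le2y$, and put $v=Hp/g=(\Sigma-m)p$. Then $p\T v\ge0$ and $\norm{\Sigma p}\le\norm v+2y$, so \eqref{eq:e} gives
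\begin{align*}
\dot m&=-2v\T\bigl(\Sigma p-\tfrac g2v+e\bigr)+yp\T v=-(2-g)\norm v^2-(2m-y)p\T v-2v\T e\\
&\le-\norm v^2+\frac{o(1)}{\sqrt L}\norm v(\norm v+y)\le o(y^2/L).
\end{align*}
The interval has length $2L/y$, so $m$ cannot climb from $y$ to $2y$. Thus $m_t\le2y$, which is the claim.
\end{proof}

\begin{proposition}[Propagation of the residual]\label{prop:smooth}
Let $1\le\omega\le t/2$. There are a time $s\in[t-\omega,t]$ and a vector $q$ with $\norm q\le1$ and $q\T D_sq\le1/\omega+2\tau$, such that
\[\norm{R_t}\le q\T R_sq+O\Bigl((1+\omega\lambda_t)\sqrt{\log(1+\omega)}\sup_{[t-\omega,t]}\norm E\Bigr).\]
\end{proposition}
\begin{proof}
Since $JRJ=-R$, there is a unit vector $p_t$ with $p_t\T R_tp_t=\norm{R_t}$. Solve $\dot p_s=\Pi_sp_s$ backward from $t$, and put $\phi_s=p_s\T\Pi_sp_s\ge0$. All integrals below are over $[t-\omega,t]$, where $\lambda_s\le2\lambda_t$.

From $\frac d{ds}\norm{p_s}^2=2\phi_s$, we get $\norm{p_s}\le1$ and $\int\phi_s\,ds\le1/2$. Choose a time $s$ with $\phi_s\le1/(2\omega)$, and let $q=p_s$. Lemma \ref{lem:comp} gives the bound on $q\T D_sq$.

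By \eqref{eq:dyn} and Lemma \ref{lem:comp},
\begin{gather}
\Bigl|\frac d{ds}p_s\T R_sp_s\Bigr|=2|p_s\T\mathcal E_-p_s|\lesssim\norm{E_s}(\norm{\Pi_sp_s}+\tau),\label{eq:prop}\\
\dot\phi_s\ge2\norm{\Pi_sp_s}^2-O(\lambda_t)(\norm{\Pi_sp_s}+\tau)\ge\norm{\Pi_sp_s}^2-O(\lambda_t^2).\nonumber
\end{gather}
Multiply the second line by $1+t-s$ and integrate by parts:
\[\int(1+t-s)\norm{\Pi_sp_s}^2ds\le\phi_t+\int\phi_s\,ds+O(\omega^2\lambda_t^2)\lesssim1+\omega^2\lambda_t^2.\]
The Cauchy--Schwarz inequality gives $\int\norm{\Pi_sp_s}\,ds\lesssim(1+\omega\lambda_t)\sqrt{\log(1+\omega)}$. Integrating \eqref{eq:prop} and using $\tau\le\lambda_t$ proves the claim.
\end{proof}

\begin{proposition}\label{prop:close}
The four bounds in \eqref{eq:boot} hold strictly on $[0,t_*]$. Hence $t_*=T$.
\end{proposition}
\begin{proof}
\emph{Rank.} Since $A_t$ has rank $r$, Proposition \ref{prop:mono} with $s=t$ gives $\sigma_{r+1}^2(W_t)\le2\epsilon^2$.

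\emph{Norm.} The matrix $X=S-JSJ$ is a difference of PSD matrices, so $\norm X\le\norm S\le1+d$. Lemma \ref{lem:comp} then gives $\norm\Pi\le1+o(1)$. Thus $\norm W^2=\norm{\Pi+X}\le2+o(1)$.

\emph{Balance.} Since $JR+RJ=0$, we have $\frac d{dt}W\T JW=W\T(JE+E\T J)W$. By Proposition \ref{prop:mono}, \eqref{eq:E} and \eqref{eq:facts},
\[\pm W_t\T JW_t\preceq\epsilon^2+2\int_0^t\norm{E_s}W_s\T W_s\,ds\preceq\epsilon^2+o(\delta)(W_t\T W_t+\epsilon^2)\preceq\frac\delta2(W_t\T W_t+\tau).\]

\emph{Residual.} If $t\le2L$, then $\norm{R_t}\le2+o(1)\le7\lambda_t$. Otherwise, apply Proposition \ref{prop:smooth} with $\omega=t/2$. By \eqref{eq:E}, its error term is $\lesssim cL\sqrt\ell\,\lambda_t/\Lambda=o(\lambda_t)$. At the time $s$ that it provides, \eqref{eq:N} and Proposition \ref{prop:grow} give
\[q\T Rq\le2q_A\T Nq_A+2q_\perp\T Nq_\perp+d\le2q_A\T Y_+q_A+5d\le2q_A\T Zq_A+\frac{32L}t+5d.\]
By Lemma \ref{lem:comp} and Proposition \ref{prop:over},
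\[\tfrac14q_A\T Zq_A\le q_A\T Sq_A+q_A\T JSJq_A\le2q\T Sq+2q_\perp\T Sq_\perp+d\le2q\T Dq+3d.\]
The right side is $\lesssim1/t+\tau+d=o(\lambda_t)$. Hence $\norm{R_t}\le32L/t+o(\lambda_t)\le49\lambda_t$.
\end{proof}

This proves all of Theorem \ref{thm:flow} except its last bound.

\subsection{Proofs for local convergence}
Assume $\sigma\le\sigma_r(Y)$, and set $\omega=1600/\sigma$. For $t\ge T/2$, we know that $\norm{R_t}\le\sigma/100$ and $\omega\lambda_t\le1$.

\begin{lemma}\label{lem:loc}
If $s\ge T/2$, $\norm q\le1$ and $q\T D_sq\le2/\omega$, then $q\T R_sq\le\frac15\norm{R_s}+2\epsilon^2$.
\end{lemma}
\begin{proof}
Let $Q$ be the spectral projection of $X_s$ for its $2r$ eigenvalues of largest modulus, and let $Q_\perp=I-Q$. By Weyl's inequality, these eigenvalues have modulus at least $0.99\sigma$. Hence $\norm{Qq}^2\le4/(\omega\sigma)=1/400$. By \eqref{eq:tail}, $\norm{XQ_\perp}\le2\epsilon^2$.

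On the range of $Q$, the block $Q\widehat YQ$ has an inverse of norm at most $2/\sigma$. Its Schur complement vanishes, because $\widehat Y$ has rank $2r$. Since $Q_\perp\widehat YQ=Q_\perp RQ$, it follows that $\norm{Q_\perp\widehat YQ_\perp}\le2\norm R^2/\sigma$. Therefore
\[q\T Rq\le2\norm{Qq}\norm R+\norm{Q_\perp RQ_\perp}\le\bigl(\tfrac1{10}+\tfrac1{50}\bigr)\norm R+2\epsilon^2.\qedhere\]
\end{proof}

For $0\le j\le T/(4\omega)$, let $M_j$ be the supremum of $\norm{R_t}$ over $[T/2+2j\omega,T]$. Since $2\tau\le1/\omega$, we can combine Proposition \ref{prop:smooth}, Lemma \ref{lem:loc} and Assumption \ref{as} to get
\[M_{j+1}\le\tfrac15M_j+2\epsilon^2+O\bigl(\sqrt{\log2\kappa}\bigr)(\beta M_j+\beta\gamma\epsilon^2+\xi).\]
As $\beta\sqrt{\log2\kappa}=o(1)$, this gives
\[M_{j+1}\le\tfrac14M_j+O\bigl(\gamma\epsilon^2+\xi\sqrt{\log2\kappa}\bigr).\]
We can iterate $\lfloor T/(4\omega)\rfloor\ge L$ times, and $4^{-L}M_0\le\epsilon^2$. This completes the proof of Theorem \ref{thm:flow}. \qed

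\section{Proofs of the lower bounds}\label{app:lower}
Here iterates are indexed by $k$ instead of $k\eta$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $u_k,v_k$ be the first rows of $U_k,V_k$. Let $U_k',V_k'$ consist of their last $n-r$ rows, and put $\zeta=\sqrt{h/n}$. By Remark \ref{rem:gauss}, for small $c_0$ we have, with the stated probability,
\[\varsigma\sqrt n\le\epsilon\le2\varsigma\sqrt n,\qquad\norm{u_0},\norm{v_0}\le2\zeta\epsilon,\qquad\sigma_h(U_0'),\sigma_h(V_0')\ge\epsilon/3.\]

We first treat $\Delta_k$ in \eqref{eq:gd} as a free variable, with $\widetilde E_k=0$. Let the last $n-r$ entries of its first row and first column be given by row vectors $f_k$ and $g_k$, and let all other entries vanish. Then
\begin{align*}
u_{k+1}&=u_k+\eta(v_k-u_kV_k\T V_k+f_kV_k'),&U'_{k+1}&=U_k'+\eta(g_k\T v_k-U_k'V_k\T V_k),\\
v_{k+1}&=v_k+\eta(u_k-v_kU_k\T U_k+g_kU_k'),&V'_{k+1}&=V_k'+\eta(f_k\T u_k-V_k'U_k\T U_k).
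\end{align*}
Let $k_0=\lceil1/\eta\rceil$, so that $1\le k_0\eta\le2$. We show by induction that $f_k,g_k$ can be chosen so that, for $k\le k_0$,
\[(u_k,v_k)=(1-k/k_0)(u_0,v_0),\qquad\norm{W_k}\le(1+2\eta)^k\epsilon,\qquad\sigma_h(U_k'),\sigma_h(V_k')\ge\epsilon/4.\]

Suppose these hold up to some $k<k_0$. Then $\norm{W_k}\le e^4\epsilon\le1/2$. The next step requires
\[f_kV_k'=-u_0/(k_0\eta)-v_k+u_kV_k\T V_k.\]
The right side has norm at most $6\zeta\epsilon$, so there is a solution with $\norm{f_k}\le24\zeta$. The same holds for $g_k$. Thus $\norm{\Delta_k}_F\le34\zeta$ and $\norm{R_k+\widehat\Delta_k}\le2$, which gives the bound on $\norm{W_{k+1}}$. The total change in $U'$ and $V'$ so far is $O(\epsilon^3+\zeta^2\epsilon)$, which is at most $\epsilon/12$ for small $c_0$. This completes the induction.

For $k\ge k_0$, take $\Delta_k=0$. Then $u_k$ and $v_k$ stay zero. At every step, the $(1,1)$ entry of $Y-U_kV_k\T$ is $1-u_kv_k\T\ge1/2$.

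The first adversary produces this trajectory by using perfect measurements and supplying $\widehat\Delta_k$ as the perturbation. For the second, let $k<k_0$ and $M_k=Y-U_kV_k\T$. Then $\norm{M_k}_F\ge\sqrt r/2$, so
\[\rho_k=\norm{\Delta_k}_F/\norm{M_k}_F\le68\zeta/\sqrt r<1.\]
Let $\mathcal O_k$ be a self-adjoint isometry of $\R^{n\times n}$ that maps $\rho_kM_k$ to $\Delta_k$; a reflection or the identity will do. The operator $\A_k=(I+\rho_k\mathcal O_k)^{1/2}$, viewed as a map into $\R^{n^2}$, has RIP of every rank with constant $\rho_k$. It also satisfies $(\A_k^*\A_k-I)M_k=\Delta_k$. From step $k_0$ on, use perfect measurements.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}]
Let $\Sigma=\diag(y_1,\dots,y_r)$ with $y_j=2^{1-j}$. Take $n_1=r+1$, $n_2=h=r$, perfect measurements, and
\[Y=\begin{pmatrix}\Sigma\\0\end{pmatrix},\qquad U_0=\frac\epsilon{\sqrt2}\begin{pmatrix}I_r\\0\end{pmatrix},\qquad V_0=\frac\epsilon{\sqrt2}I_r,\qquad\eta=\frac c\Lambda,\qquad\xi=\epsilon.\]
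We let $\epsilon\to0$ with $r$ fixed. Then \eqref{eq:hyp} eventually holds, and $\eta\to0$.

Let $z_k$ be the last row of $U_k$. When $2^{j-1}<(K-k)\eta\le2^j$ for some $1\le j\le r$, let $\widetilde E_k$ have a single nonzero entry $\xi$, placed so that
\begin{equation}\label{eq:z}
z_{k+1}=z_k(I-\eta V_k\T V_k)+\eta\xi e_j\T V_k.
\end{equation}
Here $e_j$ is the $j$th standard basis vector. At all other steps, $\widetilde E_k=0$.

Before the perturbations start, $z_k=0$ and both factors are diagonal. Their $j$th entries follow $x\mapsto x+\eta(y_j-x^2)x$ and increase toward $\sqrt{y_j}$. They reach $\sqrt{y_j/2}$ within time $2L/y_j$, after which the gap shrinks by a factor at most $1-\eta y_j$ per step. Since $K\eta\ge10^4\kappa L$, the state at which the perturbations start tends to the minimizer with diagonal entries $\sqrt{y_j}$.

The remaining steps span time at most $2^r$, and $\xi\to0$. By the discrete Gr\"onwall inequality, $V_k\to\Sigma^{1/2}$ uniformly over these steps. The recursion \eqref{eq:z} is linear in $z_k/\xi$, so the $j$th entry of $z_KV_K\T/\xi$ tends to
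\[\int_{2^{j-1}}^{2^j}y_je^{-y_js}\,ds=e^{-1}-e^{-2}>\tfrac15.\]
The last row of $Y-U_KV_K\T$ is $-z_KV_K\T$. Its norm is therefore eventually at least $\frac15\xi\sqrt r=\frac15\xi\sqrt{\log_22\kappa}$.
\end{proof}

\end{document}
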